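\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{On the Worst-Case Trade-off between Rate and Decoding Delay\\
in Multicast Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network coding serves all receivers of a multicast at any rate at which each could be served alone. We determine how much of this theorem survives when every message of a stream has a deadline. The networks have noiseless unit-capacity channels with nonnegative integer latencies. Suppose that each receiver alone can be served at rate $\omega$ with decoding delay $D\ge1$. Then, for every $\delta\ge D$, a generic convolutional network code over a large enough field serves all receivers with delay $\delta$ at rate at least $(1-\frac{D}{\delta+1})\omega$. The main result is that this fraction is the best possible in the worst case over networks, even for nonlinear, time-variant codes with vanishing error. Thus keeping the deadline can cost a factor arbitrarily close to $D+1$ in rate, and keeping a fraction $\rho\in(0,1)$ of the rate requires a worst-case delay of exactly $\lceil D/(1-\rho)\rceil-1$. If each receiver has $\omega$ disjoint paths of latency at most $D$, the worst-case delay at rate $\omega$ is exactly $\omega D$. The extremal networks are acyclic, have many receivers, and contain channels of zero latency. When all latencies equal one, the delay factors $1/(1-\rho)$ and $\omega$ remain asymptotically optimal, and the loss of rate at an unchanged deadline remains unbounded.
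\end{abstract}

\section{Introduction}\label{sec:intro}

The fundamental theorem of network coding states that the receivers of a multicast do not compete: a rate that is feasible for each of them separately is feasible for all of them together \cite{ACLY,LYC,KM}. When channels have latencies, or the network has cycles, this rate is attained by convolutional network coding (CNC), and more generally by linear network coding over a discrete valuation ring (DVR) \cite{KM,LiSun}. Messages of different ages then become mixed, and a receiver must wait before it can separate them. For a \emph{given} DVR-based code, Sun and Li \cite{SunLi} proved that the least decoding delay at a receiver is the largest valuation of an invariant factor of the received matrix. The delay of the \emph{best} code is a different matter.

Several works study the best code under a deadline. Erez, Effros and Ho \cite{EEH} showed that scalar linear codes can be suboptimal for multicast with deadlines. For a single receiver, Wang and Chen \cite{WangChen} found that coding can nearly double the rate of routing, and Chekuri, Kamath, Kannan and Viswanath \cite{CKKV} bounded this gain by $8\log(D+1)$ at deadline $D$. Closest to our subject, Chen, Tian and Wang \cite{CTW} gave an algebraic description of the unicast and multicast rates under a deadline as a difference of ranks, which allows numerical evaluation on a given network. If only one batch of data is sent, time expansion reduces the problem to the classical theorem, and the receivers again do not compete; see \cite{EGP} for a recent treatment of broadcast. This reduction fails for a stream, whose messages have different deadlines. To our knowledge, the following questions have remained open. Assume that each receiver alone can be served at rate $\omega$ with delay $D$.
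\begin{itemize}
\item What multicast rate can be guaranteed with the same delay?
\item What delay can be guaranteed at the same rate, or at a prescribed fraction of it?
\item Can codes that are tailored to the deadline, or nonlinear, give better guarantees than generic CNC?
\end{itemize}

This paper answers the questions in the worst case over networks with nonnegative integer latencies. Write $C(\delta)$ for the multicast capacity at delay $\delta$, and $C_v(D)$ for the capacity at delay $D$ when $v$ is the only receiver. Our main result, Corollary~\ref{cor:main}, is the identity
\begin{equation}\label{eq:main}
\inf_{\text{networks}}\ \frac{C(\delta)}{\min_v C_v(D)}\;=\;1-\frac{D}{\delta+1}
\qquad(1\le D\le\delta),
\end{equation}
where the infimum is over networks with a nonzero denominator.

Section~\ref{sec:generic} proves that generic CNC attains the right-hand side on every network (Theorem~\ref{thm:ach}). This is the easier half. It combines the delay formula of \cite{SunLi} with classical facts about minimum-cost flows. Section~\ref{sec:full} shows that, when each receiver has $\omega$ disjoint paths of latency at most $D$, the worst-case delay at rate $\omega$ is exactly $\omega D$ (Theorem~\ref{thm:full}). Section~\ref{sec:all} contains the principal contribution, Theorem~\ref{thm:conv}, which is the converse half of \eqref{eq:main} for arbitrary codes. It builds a network in which a node cannot tell which of its inputs matter to a given receiver. Section~\ref{sec:unit} treats networks in which every latency equals one. There the delay factors remain asymptotically optimal, while for the loss of rate at an unchanged deadline $D$ we prove a lower bound of order $\log D/\log\log D$ only.

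\section{Decoding Delay of Generic Codes}\label{sec:generic}

A \emph{network} is a finite directed multigraph without loops, with a source $s$ that has no incoming edge and a nonempty set of other nodes called receivers. Each edge $e$ is a noiseless channel that accepts one symbol per time slot and delivers it $\lambda(e)$ slots later. The \emph{latency} $\lambda(e)$ is a nonnegative integer. The latency of a path or cycle is the sum over its channels, and every cycle is assumed to have positive latency. Paths are called \emph{disjoint} when they share no channel. The set of channels into a node $v$ is $In(v)$.

For a sequence $U(0),U(1),\dots$ we write $U^t=(U(0),\dots,U(t))$. Terms with a negative index are constants.

\begin{definition}\label{def:code}
A \emph{code of rate $R$} uses a channel alphabet of some size $q\ge2$. In slot $t\ge0$ the source obtains a message $W(t)$. The messages are independent and uniform on a set of size $q^R$. The symbol $X_e(t)$ that enters a channel $e$ in slot $t$ is a function of $W^t$ if $e$ leaves the source, and of $(X_d^{t-\lambda(d)})_{d\in In(u)}$ if $e$ leaves another node $u$. These functions are arbitrary and may depend on $t$. A receiver $v$ observes
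\[
Y_v(t)=\big(X_e(t-\lambda(e))\big)_{e\in In(v)}.
\]
The code has \emph{delay} $\delta$ and \emph{error} $\eta\le\frac12$ if, for all $t$ and all receivers $v$, some function of $Y_v^{t+\delta}$ equals $W(t)$ with probability at least $1-\eta$.

The capacity $C(\delta)$ is the supremum of the numbers $R$ such that codes of rate at least $R$ and delay $\delta$ exist with arbitrarily small error. The capacity $C_v(\delta)$ is defined in the same way with $v$ as the only receiver.
\end{definition}

Entropies are taken to the base $q$. Since $X_e^t$ is a function of $W^t$,
\begin{equation}\label{eq:size}
H(X_e^{m+\tau}\mid W^{m-1})\le\tau+1\qquad(m,\tau\ge0).
\end{equation}
With $h_2$ the binary entropy function in bits, Fano's inequality gives, for a code of delay $\delta$,
\begin{equation}\label{eq:fano}
I\big(W(m);Y_v^{m+\delta}\mid W^{m-1}\big)\ge(1-\eta)R-h_2(\eta).
\end{equation}

Now let $\mathbb D$ be a DVR with uniformizer $z$, and let $R$ be a positive integer. The source holds a row vector in $\mathbb D^R$, thought of as arriving on $R$ imaginary channels. To every adjacent pair $(d,e)$, where $d$ may be imaginary, assign a coding coefficient $\xi_{d,e}z^{\lambda(e)}$ with $\xi_{d,e}\in\mathbb D$. Every cycle then carries a coefficient divisible by $z$, so this is a causal $\mathbb D$-linear network code in the sense of \cite{LiSun,SunLi}.

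Let $\mathbf S$ be the matrix of the $\xi_{d,e}$ with $d$ imaginary, and $\mathbf\Xi$ the square matrix of the others, with zeros at nonadjacent pairs. Let $\mathbf Z=\operatorname{diag}(z^{\lambda(e)})$, and let $\mathbf B_J$ be the $0$--$1$ matrix that selects the columns in a set $J$ of channels. The coding vectors received by $v$ are the columns of
\[
\mathbf F_v=\mathbf S\,(\mathbf I-\mathbf Z\mathbf\Xi)^{-1}\,\mathbf Z\,\mathbf B_{In(v)} .
\]
The inverse exists over $\mathbb D$ because $\det(\mathbf I-\mathbf Z\mathbf\Xi)\equiv1\pmod z$. The node $v$ \emph{decodes with delay $\delta$} if $\mathbf F_v\mathbf A=z^\delta\mathbf I$ for some matrix $\mathbf A$ over $\mathbb D$.

CNC is the case in which $\mathbb D$ is the ring $\mathbb F[(z)]$ of rational power series over a finite field $\mathbb F$. Reading the coefficient of $z^t$ as the data in slot $t$, a convolutional code that every receiver decodes with delay $\delta$ is a code of rate $R$, delay $\delta$ and error zero in the sense of Definition~\ref{def:code}.

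\begin{lemma}[{\cite[Theorem 3 and Corollary 4]{SunLi}}]\label{lem:sunli}
Let $\mathbf F_v$ have rank $R$. Let $\Delta_j$ be the greatest common divisor of its $j\times j$ minors, with $\Delta_0=1$. Then the least decoding delay at $v$ is the valuation of $\Delta_R/\Delta_{R-1}$.
\end{lemma}

For $j$ between zero and the max-flow from $s$ to $v$, let $\gamma_v(j)$ be the least total latency of $j$ disjoint paths from $s$ to $v$. Put $\mu_v(j)=\gamma_v(j)-\gamma_v(j-1)$. The cost of a minimum-cost flow is convex in its value, so $0\le\mu_v(1)\le\mu_v(2)\le\cdots$. The next statement is the network-coding form of a fact known for structured linear systems \cite{Woude}. Its proof uses the determinant method of \cite{KM}.

\begin{proposition}\label{prop:generic}
Suppose that every receiver has max-flow at least $R$, and that the residue field of $\mathbb D$ has more elements than there are receivers. Then the $\xi_{d,e}$ can be chosen so that every receiver $v$ decodes with delay $\mu_v(R)$.
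\end{proposition}

\begin{proof}
Regard $z$ and the $\xi_{d,e}$ as indeterminates at first. Take a set $I$ of $j$ imaginary channels and a set $J\subseteq In(v)$ of size $j$. Let $\mathbf S_I$ consist of the rows of $\mathbf S$ in $I$. By the Schur complement formula, the minor of $\mathbf F_v$ on $I\times J$, multiplied by $\pm\det(\mathbf I-\mathbf Z\mathbf\Xi)$, equals
\[
\det\begin{bmatrix}\mathbf I-\mathbf Z\mathbf\Xi&\mathbf Z\mathbf B_J\\ \mathbf S_I&\mathbf 0\end{bmatrix}.
\]
The nonzero terms in the permutation expansion correspond to systems of $j$ walks from $I$ to $J$, together with closed walks, in which no channel is used twice. Up to sign, a term is the product of the $\xi_{d,e}$ over the adjacent pairs used, times $z$ raised to the total latency. Different terms have different monomials in the $\xi_{d,e}$.

It follows that every $j\times j$ minor is divisible by $z^{\gamma_v(j)}$. For $j=R$, let $J$ consist of the last channels of an optimal system of paths. The coefficient of $z^{\gamma_v(R)}$ in the determinant is then a nonzero multilinear polynomial $P_v$ with coefficients $\pm1$. In each variable, the degree of $\prod_vP_v$ is smaller than the size of the residue field. We can therefore choose the $\xi_{d,e}\in\mathbb D$ so that every $P_v$ is a unit. For each $v$, the valuation of $\Delta_R$ is then $\gamma_v(R)$, and that of $\Delta_{R-1}$ is at least $\gamma_v(R-1)$. Lemma~\ref{lem:sunli} completes the proof.
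\end{proof}

We call such a code \emph{generic}. Apart from the choice of $R$, it does not depend on any deadline.

\begin{theorem}\label{thm:ach}
Let $0\le D\le\delta$. In every network, over every finite field with more elements than there are receivers, there is a generic convolutional code of delay $\delta$ and rate
\[
R=\Big\lceil\Big(1-\frac{D}{\delta+1}\Big)\min_vC_v(D)\Big\rceil .
\]
\end{theorem}

\begin{proof}
Fix a receiver $v$, and let $R_v$ be the number of indices $j$ with $\mu_v(j)\le\delta$. Expand the network in time over the slots $0,\dots,\delta$, with unlimited storage at the nodes. By the theorem of Ford and Fulkerson on dynamic flows \cite{FF}, the minimum cut between $s$ in slot $0$ and $v$ in slot $\delta$ has capacity
\[
\max_j\big((\delta+1)j-\gamma_v(j)\big)
=\max_j\sum_{l=1}^{j}\big(\delta+1-\mu_v(l)\big)\le(\delta+1)R_v .
\]
The expanded network is acyclic, so the symbols on this cut determine $Y_v^\delta$. Hence every code satisfies $H(Y_v^\delta)\le(\delta+1)R_v$.

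Take a code for $v$ alone, of rate $R'$, delay $D$ and error $\eta$. Applying \eqref{eq:fano} with delay $D$ for $m=0,\dots,\delta-D$, the chain rule gives
\[
(\delta+1-D)\big((1-\eta)R'-h_2(\eta)\big)\le I(W^{\delta-D};Y_v^\delta)\le(\delta+1)R_v .
\]
Let $\eta\to0$. We obtain $R_v\ge(1-\frac D{\delta+1})C_v(D)$, and so $R_v\ge R$ since $R_v$ is an integer. If $R\ge1$, this says that $\mu_v(R)\le\delta$ for every $v$, and Proposition~\ref{prop:generic} applies. The case $R=0$ is trivial.
\end{proof}

\section{Worst-Case Decoding Delay at Full Rate}\label{sec:full}

Our extremal networks are assembled from \emph{gates}. A gate is a channel of latency zero whose head has no other incoming channel. A node \emph{hears a gate $g$ with latency $d$} if a channel of latency $d$ leads to it from the head of $g$. The tail of a gate is either the source, or a node of its own whose incoming channels all arise in this way. In the second case we say that the gate itself hears the other gates. If $g$ hears $g_1,g_2,\dots$ with latencies $d_1,d_2,\dots$, then in every code
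\begin{equation}\label{eq:gate}
X_g^t\ \text{ is a function of }\ X_{g_1}^{t-d_1},\,X_{g_2}^{t-d_2},\dots
\end{equation}
Receivers hear gates and have no outgoing channels. We may assume that a channel into a receiver repeats the symbols of its gate, because the receiver can perform any processing itself.

\begin{example}\label{ex:small}
Let the gates $a_0$ and $a_1$ leave the source and carry one source stream each. Let a gate $b$ hear $a_0$ with latency $1$ and $a_1$ with latency $0$. Let $v$ hear $b$ with latency $0$ and $a_1$ with latency $1$. According as $b$ forwards $a_0$ alone or adds its two inputs, we have
\[
\mathbf F_v=\begin{bmatrix}z&0\\0&z\end{bmatrix}
\qquad\text{or}\qquad
\mathbf F_v=\begin{bmatrix}z&0\\1&z\end{bmatrix}.
\]
By Lemma~\ref{lem:sunli} the delays are $1$ and $2$. The generic code is the slower one, because $b$ preserves an input that $v$ would prefer it to discard.
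\end{example}

Thus generic codes are not optimal on every network. Our converses rest on the fact that a long chain of gates cannot discard much information at every step. They use the following entropy form of the rank test for invertibility with delay \cite{MS}; compare also \cite{CTW}. Define the \emph{innovation}
\[
J_m(v)=H\big(Y_v(m+\delta)\mid Y_v^{m+\delta-1},W^{m-1}\big).
\]

\begin{lemma}\label{lem:innov}
Consider a code of rate $R$, delay $\delta$ and error $\eta$, and a fixed probability distribution on the receivers. If $\E_vJ_m(v)\le J$ for all $m\ge0$, then $(1-\eta)R-h_2(\eta)\le J$.
\end{lemma}

\begin{proof}
Put $Q_m=H(Y_v^{m+\delta-1}\mid W^{m-1})$, so that $0\le Q_m\le\delta\,|In(v)|$. The left-hand side of \eqref{eq:fano} equals
\[
H(Y_v^{m+\delta}\mid W^{m-1})-H(Y_v^{m+\delta}\mid W^{m})=Q_m+J_m(v)-Q_{m+1}.
\]
Sum over $0\le m<T$, average over $v$, divide by $T$, and let $T\to\infty$.
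\end{proof}

\begin{theorem}\label{thm:full}
Let $\omega$ and $D$ be positive integers. If every receiver of a network has $\omega$ disjoint paths of latency at most $D$ from the source, then a generic convolutional code has rate $\omega$ and delay $\omega D$. Conversely, for every $\varepsilon>0$ there is an acyclic network with this property in which
\[
C(\omega D-1)\le\omega-1+\varepsilon .
\]
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{prop:generic}, since $\mu_v(\omega)\le\gamma_v(\omega)\le\omega D$.

For the converse put $k=\omega-1$ and $\delta=\omega D-1$, and fix a positive integer $K\ge D\binom\omega2/\varepsilon$. Start with a gate $a_0$ leaving the source. Given $a_{i-1}$, where $1\le i\le k$, create a chain of new gates $x_0,\dots,x_K$. The gate $x_0$ leaves the source. For $j\ge1$, the gate $x_j$ hears $x_{j-1}$ with latency $0$ and $a_{i-1}$ with latency $D$. For each choice of $j\in\{1,\dots,K\}$, set $a_i=x_{j-1}$ and $b_i=x_j$, and continue the construction separately for that choice. After $k$ choices, attach a receiver that hears $b_1,\dots,b_k$ with latency $0$ and $a_k$ with latency $D$.

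There are $K^k$ receivers, and each has $\omega$ disjoint paths of latency $D$. For $1\le i\le k$, one path follows the chain of $a_{i-1}$ from the source up to $a_{i-1}$ and then passes through $b_i$. The last path follows the chain of $a_k$ up to $a_k$.

Fix a code and $m\ge0$, and choose a receiver $v$ uniformly. Put $t_i=m+iD-1$ and
\[
\Lambda_i=H\big(X_{a_i}^{t_i}\mid X_{b_i}^{t_i},X_{a_{i-1}}^{t_{i-1}},W^{m-1}\big)\qquad(1\le i\le k).
\]
Once the first $i-1$ choices are made, the function
$\phi(j)=H(X_{x_j}^{t_i}\mid X_{a_{i-1}}^{t_{i-1}},W^{m-1})$
is fixed, and by \eqref{eq:size} it takes values in $[0,iD]$. If the $i$th choice is $j$, then \eqref{eq:gate} gives $\Lambda_i=\phi(j-1)-\phi(j)$. Averaging over $j$ yields $\E\Lambda_i\le iD/K$.

The vector $Y_v(m+\delta)$ consists of the $k$ symbols $X_{b_i}(m+\delta)$ and the symbol $X_{a_k}(t_k)$. Together with $Y_v^{m+\delta-1}$, the first $k$ symbols determine every $X_{b_i}^{t_i}$. Moreover, $X_{a_0}^{t_0}$ is a function of $W^{m-1}$. The chain rule, applied to $X_{a_1}^{t_1},\dots,X_{a_k}^{t_k}$ in this order, gives $J_m(v)\le k+\sum_i\Lambda_i$. Therefore $\E J_m(v)\le k+D\binom\omega2/K\le k+\varepsilon$, and Lemma~\ref{lem:innov} applies.
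\end{proof}

\section{Worst-Case Decoding Delay at Lower Rates}\label{sec:all}

In the preceding proof, each chain meets two of the receiver's paths. To force a large loss of rate, a chain must meet many paths and preserve its content across all the junctions. The construction cannot simply be iterated along a chain: gates placed after a junction would know where it is, and could discard the relevant information just behind it.

We remove this knowledge by giving every gate side inputs of every possible kind. A receiver uses many parallel chains. Across these chains a few side inputs vary, and they create the junctions. All other side inputs, the \emph{decoys}, are shared by the parallel chains, so that their total entropy is negligible. Within a single chain, the two kinds of side input have the same distribution.

Fix $1\le D\le\delta$ and $\varepsilon>0$, and set
\begin{equation}\label{eq:param}
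\begin{gathered}
k=\delta+1-D,\qquad K=\lceil2\delta(\delta+1)/\varepsilon\rceil,\qquad L=(\delta+1)K^{\delta+1},\\
B=2kDL^2,\qquad n=\lceil B/\varepsilon\rceil,\qquad \omega=2(\delta+1)n .
\end{gathered}
\end{equation}

\paragraph{The network.}
The gates lie on levels $0,\dots,L$. The set $\G_0$ of gates on level $0$ consists of $\omega^2$ gates leaving the source. For $j\ge1$, a \emph{port} of level $j$ is a pair $(p,d)$ with $0\le p<j$ and $1\le d\le D$. Level $j$ has one gate for each element of
\[
\G_j=\G_{j-1}\times\prod_{\text{ports }(p,d)}\G_p .
\]
The first coordinate of $g\in\G_j$ is its \emph{main input}, which $g$ hears with latency $0$. The coordinate $g[p,d]\in\G_p$ is its \emph{side input} on the port $(p,d)$, which $g$ hears with latency $d$.

Consider any list of $\omega$ gates with latencies in $\{0,\dots,D\}$, and a new node that hears the listed gates with the listed latencies. Include this node as a receiver whenever it has $\omega$ disjoint paths of latency at most $D$ from the source. This defines a finite acyclic network $\mathcal N(D,\delta,\varepsilon)$. Lemma~\ref{lem:config} below shows that it has receivers.

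\paragraph{A random configuration.}
All random choices below are independent and uniform. Draw $r_0,\dots,r_\delta\in\{1,\dots,K\}$ and put
\[
\ell_{-1}=-1,\qquad \ell_h=\ell_{h-1}+r_hK^{\delta-h}\quad(0\le h\le\delta).
\]
Then $0\le\ell_0<\dots<\ell_\delta\le L$, and
\begin{equation}\label{eq:scales}
\ell_{h+1}\le\ell_h+K^{\delta-h}\le L\qquad(0\le h<\delta).
\end{equation}

We select a \emph{segment} for each triple $(i,\sigma,c)$ with $0\le i<\delta+k$, $\sigma\in\{0,1\}$ and $1\le c\le n$. Let $h=\lfloor i/k\rfloor$, which is at most $\delta$. The segment has one gate on each of the levels $\ell_{h-1}+1,\dots,\ell_h$, and each of its gates is the main input of the next. Its last gate is denoted $g(i,\sigma,c)$. A gate above level $0$ is specified by its inputs, so the following rules determine all segments, level by level. A \emph{root} is a freshly drawn element of $\G_0$.
\begin{itemize}
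\item For $i<k$, the first gate of the segment $(i,\sigma,c)$ is a root.
\item For $0\le i<\delta$, the first gate of the segment $(i+k,\sigma,c)$ has the main input $g(i,\sigma,c)$. One of its side inputs is the \emph{feeder} $f(i,\sigma,c)$, heard with latency $d_i=\min(i+1,D)$. If $i<D$, the feeder is a root, placed on the port $(0,i+1)$. If $i\ge D$, the feeder is $g(i-D,1-\sigma,c)$, placed on the port $(\ell_0,D)$. In this case $i-D\le k-2$, so the feeder does lie on level $\ell_0$.
\item Every other side input is a \emph{decoy}. One decoy is drawn from $\G_p$ for each residue modulo $k$, each $\sigma$, each level $j$ and each port $(p,d)$ of level $j$. It is used on that port and level by the segments with that $\sigma$ and that residue of $i$, \emph{for all $c$}.
\end{itemize}
There are at most $B$ decoys and exactly $2n(k+D)=\omega$ roots. The segments with given $i\bmod k$, $\sigma$ and $c$ join into one chain of main inputs, called a \emph{lane}. There are $2kn$ lanes, and their last segments are those with $i\ge\delta$.

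The \emph{tap list} of the configuration consists of the $\omega$ gates
\[
g(i,\sigma,c)\quad\text{with latency}\quad\max(\delta-i,0),\qquad k-1\le i<\delta+k .
\]
These latencies are at most $D$. Call the configuration \emph{proper} if its roots are distinct.

\begin{example}
Let $D=2$ and $\delta=4$, so that $k=3$. For each $\sigma$ and $c$ there are three lanes, made of the segments $(0,3,6)$, $(1,4)$ and $(2,5)$. Segments $3$ and $4$ are fed by roots, with latencies $1$ and $2$. Segments $5$ and $6$ are fed, with latency $2$, by the segments $0$ and $1$ of the opposite $\sigma$. Segments $2,3,4,5,6$ are tapped with latencies $2,1,0,0,0$. This gives five paths of latency $2$ for every three lanes. We shall see that at delay $4$ the rate is essentially limited by the number of lanes.
\end{example}

\begin{lemma}\label{lem:config}
The random configuration has the following properties.

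\emph{(a)} It is proper with probability at least $\frac12$. If it is proper, its tap list defines a receiver of $\mathcal N(D,\delta,\varepsilon)$.

\emph{(b)} Given $r_0,\dots,r_\delta$, the gate of any fixed lane on any of its levels $j$ is uniform on $\G_j$.
\end{lemma}

\begin{proof}
(a) Two of the roots coincide with probability at most $\binom\omega2/\omega^2<\frac12$. For each $\sigma$ and $c$, consider the following $\delta+1$ paths from the source to a node that hears the tap list.
\begin{itemize}
\item One path runs through the segment $(k-1,\sigma,c)$. Its latency is $\delta-k+1=D$.
\item For $0\le i<D$, one path runs through the root $f(i,\sigma,c)$ and the segment $(i+k,\sigma,c)$. Its latency is $(i+1)+(\delta-i-k)=D$.
\item For $D\le i<\delta$, one path runs through the segments $(i-D,1-\sigma,c)$ and $(i+k,\sigma,c)$. Since $i+k>\delta$, its latency is $D+0$.
\end{itemize}
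Every segment, and every root used as a feeder, occurs in exactly one of these $\omega$ paths. Following main inputs from any gate of a lane leads to the first gate of that lane, which is a root. In a proper configuration, different lanes therefore share no gate, and no lane contains a root used as a feeder. Gates in the same lane have different levels. So the paths share no gate, and hence no channel.

(b) Elements of $\G_j$ correspond bijectively to tuples made of a gate on level $0$ and a side input for every port of every level $1,\dots,j$. It suffices to show that the entries of this tuple are independent and uniform for a lane with index $\sigma$. The range $D\le i<\delta$ contains at most one number of each residue modulo $k$. Thus all entries, with at most one exception, are separate draws of roots and decoys with index $\sigma$. The exception is a feeder $g(i-D,1-\sigma,c)$. It ends the first segment of another lane, so its own tuple consists of separate draws of one root and of decoys, all with index $1-\sigma$. It is therefore uniform on $\G_{\ell_0}$ and independent of the other entries.
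\end{proof}

Now fix a code on $\mathcal N(D,\delta,\varepsilon)$ and a slot $m\ge0$. Entropies are taken over the messages with the configuration fixed, and $\E$ denotes the average over configurations. Put
\[
U=\Big(W^{m-1},\ \big(X_b^{m+\delta}\big)_{b\text{ a decoy}}\Big).
\]
For $0\le\tau\le i<\delta$ define the \emph{loss}
\[
\Lambda(i,\sigma,c,\tau)=
H\Big(X_{g(i,\sigma,c)}^{m+\tau}\ \Big|\ X_{g(i+k,\sigma,c)}^{m+\tau},\ X_{f(i,\sigma,c)}^{m+\tau-d_i},\ U\Big).
\]
It measures how much of the output of one segment is discarded by the next segment of the lane.

\begin{lemma}\label{lem:loss}
Every loss satisfies $\E\,\Lambda(i,\sigma,c,\tau)\le(\delta+1)/K$.
\end{lemma}

\begin{proof}
Write $t=m+\tau$. For a gate $g$ above level $0$, let $S(g)=\big(X_{g[p,d]}^{t-d}\big)_{(p,d)}$ be the data on its side inputs. A gate $g_j\in\G_j$ determines a chain $g_0,\dots,g_j$ in which each gate is the main input of the next. For $0\le a\le j$ put
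\[
S_{a,j}=\big(W^{m-1},S(g_{a+1}),\dots,S(g_j)\big),\qquad
\phi_a(g_j)=H\big(X_{g_j}^t\mid S_{a,j}\big).
\]
By \eqref{eq:size}, $0\le\phi_a\le\delta+1$. Consider a chain that reaches level $j'$, and let $a\le j\le j'$. By \eqref{eq:gate}, $X_{g_{j'}}^t$ is a function of $X_{g_j}^t$ and $S_{a,j'}$. Hence
\begin{equation}\label{eq:drop}
H\big(X_{g_j}^t\mid X_{g_{j'}}^t,S_{a,j'}\big)
=H\big(X_{g_j}^t\mid S_{a,j'}\big)-\phi_a(g_{j'})
\le\phi_a(g_j)-\phi_a(g_{j'}).
\end{equation}
Let $\Phi_a(j)$ be the mean of $\phi_a$ over $\G_j$. If $g_{j'}$ is uniform, then so is $g_j$. Since the left-hand side of \eqref{eq:drop} is nonnegative, $\Phi_a$ is nonincreasing on $\{a,\dots,L\}$. The functions $\Phi_a$ do not depend on the configuration.

Let $h=\lfloor i/k\rfloor$, so that $h+1=\lfloor(i+k)/k\rfloor\le\delta$. Apply \eqref{eq:drop} to the lane containing the segment $(i,\sigma,c)$, with
\[
a=\ell_{h-1}+1,\qquad j=\ell_h,\qquad j'=\ell_{h+1}.
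\]
Then $g_j=g(i,\sigma,c)$ and $g_{j'}=g(i+k,\sigma,c)$. On the levels $a+1,\dots,j'$, all side inputs of the lane are decoys, apart from the feeder $f(i,\sigma,c)$. So $S_{a,j'}$ is a function of $U$ and $X_{f(i,\sigma,c)}^{t-d_i}$, and the loss is at most the left-hand side of \eqref{eq:drop}. By Lemma~\ref{lem:config}(b) and \eqref{eq:scales},
\[
\E\big[\Lambda(i,\sigma,c,\tau)\mid r_0,\dots,r_\delta\big]
\le\Phi_a(\ell_h)-\Phi_a(\ell_{h+1})
\le\Phi_a(\ell_h)-\Phi_a(\ell_h+K^{\delta-h}).
\]
Fix $r_0,\dots,r_{h-1}$, which fixes $a$. As $r_h$ varies, $\ell_h$ runs through an arithmetic progression of $K$ terms with difference $K^{\delta-h}$. The sum of the right-hand side over $r_h$ therefore telescopes, and is at most $\delta+1$. Dividing by $K$ proves the lemma.
\end{proof}

The next lemma uses the losses to reconstruct the lanes backwards from their ends.

\begin{lemma}\label{lem:recon}
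If the configuration is proper and $v$ is its receiver, then
\[
J_m(v)\le2kn+B(\delta+1)+\sum_{\sigma,c}\ \sum_{0\le\tau\le i<\delta}\Lambda(i,\sigma,c,\tau).
\]
\end{lemma}

\begin{proof}
Let $O$ consist of $U$ and the $2kn$ sequences $X_{g(i,\sigma,c)}^{m+\delta}$ with $i\ge\delta$. The receiver hears these gates with latency zero, so $Y_v^{m+\delta-1}$ contains all but the last symbol of each sequence. Using \eqref{eq:size} for the decoys, we get
\begin{equation}\label{eq:O}
H\big(O\mid Y_v^{m+\delta-1},W^{m-1}\big)\le2kn+B(\delta+1).
\end{equation}

List the variables
\[
V(i,\sigma,c,\tau)=X_{g(i,\sigma,c)}^{m+\tau}\qquad(0\le\tau\le i<\delta)
\]
in order of increasing $\tau$ and, for equal $\tau$, of decreasing $i$. We claim that all conditioning variables in $\Lambda(i,\sigma,c,\tau)$ are functions of $O$ and of the variables listed before $V(i,\sigma,c,\tau)$. This is clear for $U$.

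The variable $X_{g(i+k,\sigma,c)}^{m+\tau}$ is part of $O$ if $i+k\ge\delta$. Otherwise it is $V(i+k,\sigma,c,\tau)$, which is listed earlier.

The variable $X_{f(i,\sigma,c)}^{m+\tau-d_i}$ is a function of $W^{m-1}$ if $\tau<d_i$. This always holds when $i<D$, since then $d_i=i+1>\tau$. In the remaining case $D\le\tau\le i$, and the variable is $V(i-D,1-\sigma,c,\tau-D)$. It is listed earlier because $D\ge1$. The claim follows.

By the chain rule, the entropy of the whole list given $O$ is at most the sum of the losses. Finally, the entries of $Y_v(m+\delta)$ are the symbols $X_{g(i,\sigma,c)}(m+\min(i,\delta))$ with $i\ge k-1$. Such a symbol is part of $O$ if $i\ge\delta$, and part of $V(i,\sigma,c,i)$ otherwise. Together with \eqref{eq:O}, this gives the bound.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $1\le D\le\delta$ and $\varepsilon>0$. In the acyclic network $\mathcal N(D,\delta,\varepsilon)$, every receiver alone can be served by routing at rate $\omega$ with delay $D$. Nevertheless, every code of rate $R$, delay $\delta$ and error $\eta$ satisfies
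\[
(1-\eta)R-h_2(\eta)\le\Big(1-\frac D{\delta+1}+\varepsilon\Big)\omega .
\]
In particular, $C(\delta)\le(1-\frac D{\delta+1}+\varepsilon)\,\omega$.
\end{theorem}

\begin{proof}
The first claim holds by the definition of the receivers. For the second, let $v$ be the receiver of a random configuration conditioned on being proper. This distribution does not depend on $m$. Losses are nonnegative, and the conditioning event has probability at least $\frac12$. By Lemma~\ref{lem:loss}, each loss has conditional mean at most $2(\delta+1)/K$. The sum in Lemma~\ref{lem:recon} has $n\delta(\delta+1)=\omega\delta/2$ terms. By \eqref{eq:param}, for every $m$,
\[
\E_vJ_m(v)\le2kn+B(\delta+1)+\frac{\omega\delta(\delta+1)}K
\le\frac k{\delta+1}\,\omega+\frac{\varepsilon\omega}2+\frac{\varepsilon\omega}2 .
\]
Since $\frac k{\delta+1}=1-\frac D{\delta+1}$, Lemma~\ref{lem:innov} completes the proof.
\end{proof}

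\begin{corollary}\label{cor:main}
The identity \eqref{eq:main} holds for all integers $1\le D\le\delta$. In particular, for every $D\ge1$:

\emph{(a)} The supremum of $\min_vC_v(D)/C(D)$, over networks in which the numerator is nonzero, is $D+1$.

\emph{(b)} For $0<\rho<1$, the least $\delta$ such that $C(\delta)\ge\rho\min_vC_v(D)$ in every network is
\[
\Big\lceil\frac D{1-\rho}\Big\rceil-1 .
\]
\end{corollary}

\begin{proof}
Theorems~\ref{thm:ach} and~\ref{thm:conv} give \eqref{eq:main}, and (a) is the case $\delta=D$. For (b), a single channel of latency $D$ rules out every $\delta<D$. For $\delta\ge D$, by \eqref{eq:main}, the inequality holds in every network exactly when $\delta+1\ge D/(1-\rho)$. The least such $\delta$ is at least $D$ because $\rho>0$.
\end{proof}

\section{Networks with Unit Latencies}\label{sec:unit}

Channels of zero latency are natural in DVR-based coding, which requires a delay only around cycles. In other work, such as \cite{WangChen}, every channel has latency one. Call such a network a \emph{unit network}. The achievability results above apply to unit networks, and the converses transfer as follows.

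\begin{theorem}\label{thm:unit}
In each of the following cases there is an acyclic unit network in which every receiver has $\omega$ disjoint paths of latency at most $D'$ from the source, and the stated inequality holds.

\emph{(a)} For any $\rho,\varepsilon\in(0,1)$, with suitable $\omega$ and $D'$:
$C(\delta')<\rho\omega$ whenever $\delta'\le(1-\varepsilon)D'/(1-\rho)$.

\emph{(b)} For any integer $\omega\ge1$ and any $\varepsilon\in(0,1)$, with suitable $D'$:
$C(\delta')<\omega$ whenever $\delta'\le(1-\varepsilon)\omega D'$.

\emph{(c)} For any sufficiently large $D'$, with suitable $\omega\ge1$ and an absolute constant $A$:
\[
C(D')\le A\,\frac{\log\log D'}{\log D'}\;\omega .
\]
\end{theorem}

\begin{proof}
Replacing a channel of positive latency $\lambda$ by a path of $\lambda$ channels of latency one does not change any capacity. Indeed, the new nodes can forward their input, and whatever else they do can be simulated at the end of the path. It is therefore enough to make all latencies positive.

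(a) and (b). Let $\mathcal N$ be an acyclic network whose paths have at most $P$ channels, and let $M$ be a positive integer. Form $\mathcal N'$ by replacing each latency $\lambda$ with $M\lambda+1$. A path of latency at most $D$ acquires latency at most $D'=MD+P$.

Take a code on $\mathcal N'$ with delay $M\delta$ and error $\eta$. Merge the slots $Mt,\dots,Mt+M-1$ into one slot $t$, for both symbols and messages. Anything that leaves a channel $e$ by the end of the merged slot $t$ entered it by the end of the merged slot $t-\lambda(e)$. We thus obtain a code on $\mathcal N$ with alphabet size $q^M$, the same rate, delay $\delta$, and error at most $M\eta$. Hence
\[
C_{\mathcal N'}(M\delta)\le C_{\mathcal N}(\delta),
\qquad\text{while}\qquad
\frac{M\delta}{D'}\to\frac\delta D\quad\text{as }M\to\infty .
\]
For (a), take $D$ large and $\delta=\lceil D/(1-\rho)\rceil-2\ge D$. Then $1-\frac D{\delta+1}<\rho$, so Theorem~\ref{thm:conv} supplies a network $\mathcal N$ with $C_{\mathcal N}(\delta)<\rho\omega$. For (b), take $\delta=\omega D-1$ and use Theorem~\ref{thm:full}. As $D\to\infty$, the ratio $\delta/D$ tends to $1/(1-\rho)$ and to $\omega$, respectively. Choosing first $D$ and then $M$ large proves both claims, since capacity is nondecreasing in the delay.

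(c) Let $\mathcal N=\mathcal N(D,D,\frac1{D+1})$, so that $C_{\mathcal N}(D)\le2\omega/(D+1)$. By \eqref{eq:param}, its top level $L$ satisfies $\log L=O(D\log D)$. Choose the largest $D$ with $D+2L+2\le D'$. Then $D=\Omega(\log D'/\log\log D')$.

Define $\pi$ on the nodes to be $2j$ at the tail and $2j+1$ at the head of a gate on level $j$, and $D'-D$ at every receiver. Then $\pi(s)=0$, and $\pi$ increases strictly along every channel. Form $\mathcal N'$ by adding $\pi(w)-\pi(u)$ to the latency of each channel from $u$ to $w$. All latencies become positive, and every path from the source to a receiver gains exactly $D'-D$.

In any code on $\mathcal N'$, the symbols that a node $u$ sends before slot $\pi(u)$ are constants. Setting back the clock of each node $u$ by $\pi(u)$ therefore turns a code of delay $D'$ on $\mathcal N'$ into a code of delay $D$ on $\mathcal N$, with the same rate and error. Hence $C_{\mathcal N'}(D')\le2\omega/(D+1)$.
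\end{proof}

\section{Summary}\label{sec:summary}

The invariant factors of the received matrix give the decoding delay of a fixed DVR-based code \cite{SunLi}. We have determined the delay that can be guaranteed when the code may be chosen freely and the network is the worst possible. With nonnegative integer latencies, a unicast delay $D\ge1$ guarantees exactly the fraction $1-\frac D{\delta+1}$ of the unicast rate for multicast at delay $\delta\ge D$. When each receiver has $\omega$ disjoint paths of latency at most $D$, the rate $\omega$ needs delay exactly $\omega D$ in the worst case. Generic convolutional codes meet both guarantees, and no nonlinear or time-variant code improves them.

Two questions remain open. First, the network of Section~\ref{sec:all} has a very large number of receivers, and we have not determined the trade-off when this number is bounded. Second, for unit networks the worst-case loss of rate at an unchanged deadline $D$ is only known to lie between a constant times $\log D/\log\log D$ and $D+1$.

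\end{document}
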